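# LOCAL MAXIMIZERS AND GLOBAL RECOVERY IN PARTIALLY ORTHOGONAL LOW-RANK APPROXIMATION OF TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-$R$ approximation of a real order-$k$ tensor when $\mu$ of the factor matrices must be orthonormal. Alternating methods are known to reach stationary points, and Guan and Chu asked when they reach the global optimum. Let $2\le\mu\le k-1$, and let the tensor be a sum of $n$ rank-1 terms whose factor matrices are orthonormal in the constrained modes and in one further mode. We prove that the local maximizers are exactly the selections of $\min(n,R)$ of these terms, so that for $R\ge n$ all of them are global. If the constrained dimensions exceed $n+R$, which zero padding ensures, the alternating polar iteration with any positive shift converges linearly to such a maximizer from almost every starting point. For $R=n$, a whitening step replaces the additional orthonormality by full column rank. It also yields the global optimum for a perturbed tensor, with probability tending to one as the perturbation tends to zero. The classification fails for $\mu=1$, and the second-order statement behind it fails for $\mu=k=3$.

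**Key words.** tensor, orthogonal low-rank approximation, polar decomposition, spurious local maximizer, global optimality

**AMS subject classifications.** 15A69, 65F99, 90C26

## 1. Introduction.

Orthogonality constraints guarantee that a best low-rank approximation of a tensor exists, and they arise naturally in signal processing [6, 15]. The resulting problem is nonconvex and is usually solved by alternating iterations.

Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$ with $k\ge3$ and all $I_\ell\ge2$. We approximate $T$ by $\sum_{r=1}^R\lambda_r\bigotimes_{\ell=1}^k\mathbf u_r^{(\ell)}$, where the $\mathbf u_r^{(\ell)}$ are unit vectors. The factor matrix $U^{(\ell)}=[\mathbf u_1^{(\ell)},\dots,\mathbf u_R^{(\ell)}]$ must have orthonormal columns in the *constrained* modes $\ell\in\mathcal C=\{k-\mu+1,\dots,k\}$. The other modes are *free*. Let $\mathcal M$ be the manifold of all such tuples $x=(U^{(1)},\dots,U^{(k)})$. Minimizing the Frobenius error amounts to

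$$
\max_{x\in\mathcal M}\ F(x)=\sum_{r=1}^R\lambda_r^2,\qquad \lambda_r=\Big\langle T,\ \bigotimes_{\ell=1}^k\mathbf u_r^{(\ell)}\Big\rangle. \tag{1.1}
$$

Complete orthogonality, $\mu=k$, was studied by Chen and Saad [6], and semiorthogonality, $\mu=1$, by Wang, Chu, and Yu [16]. Guan and Chu [8] treated the intermediate values with an SVD-based algorithm. It recovered planted decompositions with $k=4$ and $\mu=2$ in their experiments. Following [6], they asked which tensors and initial guesses lead to the global optimum.

Two lines of work bear on this question.

- *Convergence to stationary points.* Yang [17] removed the assumptions of [8] by adding a shift. Hu and Ye [9] and Ye and Hu [19] obtained convergence for all tensors and linear rates for generic ones. These results do not identify the limit. Approximation bounds for initial guesses are given in [17, 18].
- *Absence of spurious optima.* For orthogonally decomposable tensors the case $R=1$ is well understood [1, 3]. Ge et al. [7] designed a different objective, without spurious optima, for symmetric tensors of order four. Closest to our work, Boumal [5] and Jin [10] proved the conjecture of Zhai et al. [20] that the local maximizers of $\sum U_{ir}^4$ on the orthogonal group are the signed permutations. That problem has one unknown matrix and no weights.

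We consider tensors

$$
T=\sum_{i=1}^n\sigma_i\bigotimes_{\ell=1}^k\mathbf a_i^{(\ell)},\qquad \sigma_i>0,\quad \|\mathbf a_i^{(\ell)}\|=1, \tag{1.2}
$$

with factor matrices $A^{(\ell)}=[\mathbf a_1^{(\ell)},\dots,\mathbf a_n^{(\ell)}]$.

**Assumption O.** We have $2\le\mu\le k-1$, and $A^{(\ell)}$ has orthonormal columns for every $\ell\in\mathcal C$ and for the free mode $\ell=1$.

The weights and the remaining factors are arbitrary. In particular, every orthogonally decomposable tensor qualifies for every intermediate $\mu$. Our main contributions are the following.

- Under Assumption O, the local maximizers of (1.1) are exactly the selections of $\min(n,R)$ terms of (1.2) (Theorem 4.3). For $R\ge n$, every local maximizer therefore reproduces $T$.
- If moreover $I_\ell>n+R$ for $\ell\in\mathcal C$, the alternating polar iteration with any positive shift converges linearly to such a selection from almost every start (Theorem 5.2).
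- For $R=n$ and the same dimensions, full column rank of $A^{(1)}$ suffices after whitening. Sufficiently small noise is allowed, with a threshold that depends on the start (Theorem 5.3).
- For $k=4$, $\mu=2$, $R=n$, and orthogonally decomposable tensors with unit weights, the unshifted algorithm of [8] almost surely terminates at the exact decomposition, if the start and all nonunique polar factors are chosen at random (Theorem 5.4). With three or more free modes it can fail on an open set of starts (Example 6.3).

Exact decompositions of this kind can also be found by direct linear algebra; see, for example, [11]. Our subject is the nonconvex problem (1.1) and the iterations used to solve it.

Section 2 collects preliminaries and section 3 states the algorithms. Local maximizers are classified in section 4, and convergence is proved in section 5. Section 6 gives examples, and section 7 concludes.

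## 2. Preliminaries.

Let $\mathbf v_r^{(\ell)}\in\mathbb R^{I_\ell}$ be the contraction of $T$ with all $\mathbf u_r^{(m)}$, $m\ne\ell$, so that $\lambda_r=\langle\mathbf v_r^{(\ell)},\mathbf u_r^{(\ell)}\rangle$. Put $V^{(\ell)}=[\mathbf v_1^{(\ell)},\dots,\mathbf v_R^{(\ell)}]$ and $\Lambda=\operatorname{diag}(\lambda_r)$. The Euclidean gradient of $F$ with respect to $U^{(\ell)}$ is $2V^{(\ell)}\Lambda$. Whenever $A^{(\ell)}$ is orthonormal, we choose coordinates in which $\mathbf a_i^{(\ell)}=\mathbf e_i$.

At a stationary point, $q$ denotes the quadratic term of the Taylor expansion of $F$ on $\mathcal M$. The point is *second-order stationary* if $q\le0$. A *null* set is a set of volume zero. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2.1** (see [4] and [2, Theorem 2.9]). *The function $F$ has finitely many stationary values on $\mathcal M$. A sequence in $\mathcal M$ that satisfies*

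$$
F(x_{p+1})-F(x_p)\ge c\|x_{p+1}-x_p\|^2,\qquad \|\operatorname{grad}F(x_{p+1})\|\le C\|x_{p+1}-x_p\|
$$

*converges to a stationary point.*

The next two facts are standard; compare [13, 14]. We include proofs because our maps need not be invertible.

**Lemma 2.2.** *Let $\Phi$ be an analytic map of a connected analytic manifold into itself, with invertible differential at some point. Then preimages of null sets are null.*

*Proof.* The singular points of $\Phi$ form a proper analytic subset, which is null. Its complement is covered by countably many open sets on which $\Phi$ is a diffeomorphism. ∎

**Lemma 2.3.** *Let $\Phi$ be $C^1$ near a fixed point at which its differential $J$ has spectral radius greater than one. Then the points whose orbits stay in a sufficiently small neighborhood form a null set.*

*Proof.* Split the space into $J$-invariant subspaces $E_+\oplus E_-$, for the eigenvalues of modulus $>1$ and $\le1$. In suitable norms, $J$ expands $E_+$ by at least $b$ and $E_-$ by at most $a$, where $1<a<b$. Suppose the difference of two orbits in the neighborhood has a larger $E_+$ component than $E_-$ component. This property then persists and the difference grows exponentially, which is impossible. Hence the set lies in a Lipschitz graph over $E_-$. ∎

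## 3. Algorithms for orthogonal low-rank approximation.

Our basic iteration is Yang's $\epsilon$-ALS [17], except that the weights $\lambda_r$ are left unnormalized and are refreshed before each update, as in [8].

**Algorithm 1** (shifted alternating polar iteration).

**Require:** a tensor, a shift $\epsilon>0$, and a starting point $x_0\in\mathcal M$.

Repeat the following sweep. For $\ell=1,\dots,k$:

1. Form $M=V^{(\ell)}\Lambda+\epsilon U^{(\ell)}$ at the current point.
2. If $\ell$ is free, replace $U^{(\ell)}$ by $M$ with its columns normalized.
3. If $\ell\in\mathcal C$, replace $U^{(\ell)}$ by an orthonormal polar factor of $M$.

Step 2 is well defined, since column $r$ of $M$ has inner product $\lambda_r^2+\epsilon$ with $\mathbf u_r^{(\ell)}$. We denote one sweep by $x_{p+1}=\Phi(x_p)$.

**Lemma 3.1** (cf. [17]). *For every tensor,*

$$
F(\Phi x)-F(x)\ge\epsilon\|\Phi x-x\|^2,\qquad
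\|\operatorname{grad}F(x)\|+\|\operatorname{grad}F(\Phi x)\|\le C\|\Phi x-x\|. \tag{3.1}
$$

*Consequently every run of Algorithm 1 converges to a stationary point.*

*Proof.* Consider one update $U\mapsto U'$ and put $G=V\Lambda$. The matrix $U'$ maximizes $\langle G+\epsilon U,\cdot\rangle$ over the feasible set of the block, and $F$ is convex in the block. Thus the increase of $F$ is at least

$$
2\langle G,U'-U\rangle\ge2\epsilon\langle U,U-U'\rangle=\epsilon\|U'-U\|_F^2 .
$$

Also $M=U'H$ with $H$ symmetric, and diagonal in a free mode. Hence $G-\epsilon(U'-U)=U'(H-\epsilon I)$ is normal to the feasible set at $U'$. The gradient bounds follow by Lipschitz continuity, and Lemma 2.1 applies. ∎

The additional orthonormal factor in Assumption O can be created by whitening, a familiar device [1, 11]. Given a tensor $S$, let $XDY^\top$ be the rank-$n$ truncated SVD of its mode-1 unfolding. Let $\widetilde S$ be the tensor with unfolding $XY^\top$.

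**Lemma 3.2.** *Let $T$ be as in (1.2), with $1\le\mu\le k-1$, with $A^{(\ell)}$ orthonormal for $\ell\in\mathcal C$, and with $A^{(1)}$ of full column rank. Then $\widetilde T$ has the form (1.2) with unit weights, an orthonormal first factor, and the same factors $A^{(2)},\dots,A^{(k)}$. The map $S\mapsto\widetilde S$ is continuous at $T$.*

*Proof.* The unfolding is $BK^\top$, where $B=A^{(1)}\operatorname{diag}(\sigma_i)$ and $K$ has the orthonormal columns $\bigotimes_{\ell\ge2}\mathbf a_i^{(\ell)}$. Therefore $XY^\top=B(B^\top B)^{-1/2}K^\top$. Continuity holds because the unfolding has rank exactly $n$. ∎

**Algorithm 2** (whitened iteration, $R=n$).

**Require:** a tensor $S$, a shift $\epsilon>0$, and $x_0\in\mathcal M$.

1. Run Algorithm 1 on $\widetilde S$ from $x_0$ and take the limit.
2. Replace each $\mathbf u_r^{(1)}$ by the normalized contraction of $S$ with $\mathbf u_r^{(2)},\dots,\mathbf u_r^{(k)}$.
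3. Run Algorithm 1 on $S$ from this point.

## 4. Local maximizers.

We begin with a statement about matrices. Its proof uses the rank-two rotation that Jin [10] uses for a single orthogonal matrix, and likewise keeps only one row and one column of the second variation. With several matrices the remaining entries contribute an indefinite form, so they cannot simply be discarded. We first combine $\mu+1$ variations to turn that form into a square. A summation argument then handles arbitrary weights.

**Lemma 4.1.** *Let $\mu\ge2$ and $w_{ir}\ge0$. Consider*

$$
f(U^1,\dots,U^\mu)=\sum_{i=1}^n\sum_{r=1}^R t_{ir},\qquad t_{ir}=w_{ir}\prod_{\ell=1}^\mu (U^\ell_{ir})^2,
$$

*where each $U^\ell$ has $R$ orthonormal columns and at least $n$ rows. At a second-order stationary point, $t_{ir}>0$ implies $|U^\ell_{ir}|=1$ for all $\ell$.*

*Proof.* Put

$$
\rho_i=\sum_s t_{is},\quad \gamma_r=\sum_j t_{jr},\quad L_{ir}=\rho_i+\gamma_r-2t_{ir}\ge0,\quad p_{ir}=\sum_\ell (U^\ell_{ir})^2 .
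$$

Let $G^\ell=\frac12\,\partial f/\partial U^\ell$, so that $G^\ell_{js}U^\ell_{js}=t_{js}$. By stationarity, $S^\ell=G^\ell (U^\ell)^\top$ is symmetric.

*Step 1: the second variation.* Fix $(i,r)$, let $\mathbf u^\ell$ be column $r$ of $U^\ell$, and define

$$
\Omega_\ell=U^\ell_{ir}\big(\mathbf e_i(\mathbf u^\ell)^\top-\mathbf u^\ell\mathbf e_i^\top\big),\qquad \Delta^\ell=\Omega_\ell U^\ell .
$$

Then $\Delta^\ell_{js}=U^\ell_{ir}(\delta_{ji}\delta_{sr}-U^\ell_{jr}U^\ell_{is})$. We have

$$
\mathbf e_i^\top S^\ell\mathbf e_i=\rho_i,\qquad (\mathbf u^\ell)^\top S^\ell\mathbf u^\ell=\gamma_r,\qquad U^\ell_{ir}\,\mathbf e_i^\top S^\ell\mathbf u^\ell=t_{ir}.
$$

By the symmetry of $S^\ell$, it follows that

$$
\langle G^\ell,\Omega_\ell^2U^\ell\rangle=\operatorname{Trace}(S^\ell\Omega_\ell^2)=-(U^\ell_{ir})^2L_{ir}.
$$

Set $d^\ell_{js}=\sqrt{w_{js}}\,\Delta^\ell_{js}\prod_{m\ne\ell}U^m_{js}$. For $\mathbf b\in\mathbb R^\mu$, the coefficient of $\theta^2$ in $f$ along the feasible curve $\big(\exp(\theta b_\ell\Omega_\ell)U^\ell\big)_\ell$ is

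$$
Q(\mathbf b)=\sum_{j,s}\Big[2\Big(\sum_\ell b_\ell d^\ell_{js}\Big)^2-\sum_\ell (b_\ell d^\ell_{js})^2\Big]-L_{ir}\sum_\ell b_\ell^2(U^\ell_{ir})^2 .
$$

By hypothesis $Q\le0$. Adding its values at $(1,\dots,1)$ and at the $\mu$ coordinate vectors cancels the individual squares $(d^\ell_{js})^2$ and gives

$$
\sum_{j,s}\Big(\sum_\ell d^\ell_{js}\Big)^2\le p_{ir}L_{ir}.
$$

The summand at $(i,r)$ is $t_{ir}(\mu-p_{ir})^2$. At any other position $(j,s)$ in row $i$ or column $r$ it is $t_{js}p_{ir}^2$. Dropping the remaining squares, we obtain

$$
t_{ir}(\mu-p_{ir})^2\le p_{ir}(1-p_{ir})L_{ir}. \tag{4.1}
$$

*Step 2: summation.* Suppose $t_{ir}>0$ and $p_{ir}\ge1$. Then (4.1) forces $p_{ir}=\mu$, which is the assertion. It also forces $L_{ir}=0$, so that $t_{ir}$ is the only positive entry in its row and column.

It remains to show that $\mathcal P=\{(i,r):t_{ir}>0,\ p_{ir}<1\}$ is empty. Since $\mu\ge2$, we have $(\mu-p)^2\ge\mu^2(1-p)$ for $p\ge0$. So (4.1) yields

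$$
\mu^2t_{ir}\le p_{ir}L_{ir}<p_{ir}(\rho_i+\gamma_r),\qquad (i,r)\in\mathcal P. \tag{4.2}
$$

Let $\tau=\sum_{\mathcal P}t_{ir}$. In a row or column that meets $\mathcal P$, every positive entry belongs to $\mathcal P$. Hence the $\rho_i$ of these rows sum to $\tau$, and so do the $\gamma_r$ of these columns. All row and column sums of $(p_{ir})$ are at most $\mu$. If $\mathcal P$ were nonempty, summing (4.2) would give $\mu^2\tau<2\mu\tau$, contrary to $\mu\ge2$. ∎

For the rest of this section Assumption O holds. Call $x\in\mathcal M$ a *truncation* if every nonzero term $\lambda_r\bigotimes_\ell\mathbf u_r^{(\ell)}$ equals one of the terms of (1.2). The columns $r$ with $\lambda_r\ne0$ are *active*. By orthogonality, different active columns carry different terms. The truncation is *complete* if it has $\min(n,R)$ active columns.

For a truncation $x$, let $\mathcal N\subset\mathcal M$ consist of the points that agree with $x$ in all its active columns. This is a product of spheres and Stiefel manifolds, and $F\ge F(x)$ on it. Every mode has a constrained mode different from it. Therefore, everywhere on $\mathcal N$, for $r$ active and $s$ inactive at $x$,

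$$
\mathbf v_r^{(\ell)}=\lambda_r\mathbf u_r^{(\ell)}\quad\text{for all }\ell,\qquad \mathbf v_s^{(\ell)}\perp\mathbf u_r^{(\ell)}\quad\text{for }\ell\in\mathcal C. \tag{4.3}
$$

**Lemma 4.2.** *Let $x$ be a truncation.*

(i) *If $x$ is incomplete, then $\mathcal Z=\{y\in\mathcal N:F(y)=F(x)\}$ is null and nowhere dense in $\mathcal N$.*

(ii) *If $x$ is complete, then it is a local maximizer.*

(iii) *If $x$ is second-order stationary, then $\mathbf v_s^{(\ell)}=0$ for all inactive $s$ and all $\ell$, and the kernel of $q$ is the tangent space of $\mathcal N$.*

*Proof.* (i) Placing an unused term of (1.2) in an inactive column gives a point of $\mathcal N\setminus\mathcal Z$. Sign changes of inactive vectors preserve $F$ and permute the components of $\mathcal N$ transitively. Thus the analytic function $F-F(x)$ vanishes identically on no component.

(ii) Let an active column $r$ carry term $i$, and change its vectors by $\mathbf h_r^{(\ell)}$ within $\mathcal M$. Each term $j\ne i$ contributes to $\lambda_r$ a product with at least $\mu+1\ge3$ small factors. Hence

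$$
\lambda_r^2=\sigma_i^2\Big(1-\sum_\ell\|\mathbf h_r^{(\ell)}\|^2\Big)+O(\|h\|^3). \tag{4.4}
$$

If $R\le n$, all columns are active and (4.4) proves the claim. If $R>n$, then $F(x)=\|T\|_F^2$, which is an upper bound for $F$.

(iii) On $\mathcal N$, the difference $F-F(x)$ is the sum of $\lambda_s^2$ over the inactive columns. So $q\le0$ implies $d\lambda_s=0$ on the tangent space of $\mathcal N$. Within $\mathcal N$ we may rotate $\mathbf u_s^{(\ell)}$ arbitrarily in a free mode, and within the orthogonal complement of the active vectors in a constrained mode. Together with (4.3) and $\lambda_s=0$, this gives $\mathbf v_s^{(\ell)}=0$. Inactive columns therefore contribute nothing to $q$, and (4.4) identifies the kernel. ∎

**Theorem 4.3.** *Under Assumption O, the following hold.*

(a) *Every second-order stationary point of (1.1) is a truncation.*

(b) *The local maximizers of (1.1) are exactly the complete truncations. In particular, for $R\ge n$ every local maximizer is global and reproduces $T$.*

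*Proof.* (a) Let $x$ be second-order stationary, and let $\mathcal A=\{r:\lambda_r\ne0\}$. Stationarity gives $\mathbf v_r^{(1)}=\lambda_r\mathbf u_r^{(1)}$ for $r\in\mathcal A$. Freeze the modes $2,\dots,k-\mu$ and regard

$$
f=\sum_{r\in\mathcal A}\|\mathbf v_r^{(1)}\|^2
$$

as a function of the constrained factors. Since $A^{(1)}$ is orthonormal, $f$ has the form in Lemma 4.1, with

$$
w_{ir}=\sigma_i^2\prod_{\ell=2}^{k-\mu}\langle\mathbf a_i^{(\ell)},\mathbf u_r^{(\ell)}\rangle^2\quad(r\in\mathcal A),\qquad w_{ir}=0\quad(r\notin\mathcal A).
$$

As the constrained factors vary, let $\mathbf u_r^{(1)}=\pm\mathbf v_r^{(1)}/\|\mathbf v_r^{(1)}\|$ follow them smoothly for $r\in\mathcal A$. Then $F\ge f$, with equality at $x$. Hence $f$ is also second-order stationary.

By Lemma 4.1, for each $r\in\mathcal A$ there is an $i$ with $\mathbf u_r^{(\ell)}=\pm\mathbf e_i$ for all $\ell\in\mathcal C$. In every free mode, $\mathbf v_r^{(\ell)}$ is then a nonzero multiple of $\mathbf a_i^{(\ell)}$. Stationarity gives $\mathbf u_r^{(\ell)}=\pm\mathbf a_i^{(\ell)}$, so column $r$ carries term $i$.

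(b) A local maximizer is a truncation by (a), and it is complete by Lemma 4.2(i). The converse is Lemma 4.2(ii). ∎

## 5. Convergence.

### 5.1. Convergence from almost every starting point.

The general saddle avoidance theorem of [13] does not apply here, for two reasons. For a small shift the sweep need not be a local diffeomorphism, or even continuous. Moreover, an incomplete truncation may have no direction of positive curvature. The next lemma deals with the first difficulty.

**Lemma 5.1.** *Let Assumption O hold, and let $I_\ell>n+R$ for $\ell\in\mathcal C$. For every $\epsilon>0$ there is an open set $\mathcal M_0\subset\mathcal M$ with null complement and the following properties.*

(i) *The sweep $\Phi$ maps $\mathcal M_0$ into itself, and preimages in $\mathcal M_0$ of null sets are null.*

(ii) *The limit of any run started in $\mathcal M_0$ is a fixed point near which $\Phi$ is analytic.*

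*Proof.* For $\ell\in\mathcal C$, let $W^{(\ell)}$ consist of the last $I_\ell-n$ rows of $U^{(\ell)}$. Let $\mathcal M_0$ be the set on which all $W^{(\ell)}$ have rank $R$. The rank drops when the range of $U^{(\ell)}$ meets a fixed $n$-dimensional subspace nontrivially. This algebraic condition has codimension $I_\ell-n-R+1\ge2$. Since $\mathcal M$ is connected, so is $\mathcal M_0$.

(i) The last $I_\ell-n$ rows of $V^{(\ell)}$ vanish. On $\mathcal M_0$ the matrix $M$ therefore has full column rank, and the update satisfies

$$
W'=\epsilon WH^{-1},\qquad H=(M^\top M)^{1/2}. \tag{5.1}
$$

So each block update is an analytic map of $\mathcal M_0$ into itself.

Consider a block update at a complete truncation. There $V=U\Lambda$, by (4.3) and Lemma 4.2(iii). Thus $M=U(\Lambda^2+\epsilon I)$ has full rank, and the update is analytic nearby. A tangent change $\Delta$ of $U$ leaves $\Lambda$ unchanged to first order and changes $M$ by $\epsilon\Delta$. The kernel of the differential of the polar factor, or of column normalization, is the normal space at $U$. The other blocks are not altered, so the update has an invertible differential. This remains true at nearby points of the dense set $\mathcal M_0$. Now apply Lemma 2.2 to each block update.

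(ii) Fix a constrained mode. Along a run, the matrices $H_p$ in (5.1) converge to some $H_*$. It suffices to prove that $H_*$ is nonsingular.

Suppose not, and let $\Pi$ be the orthogonal projector onto its kernel. For fixed $\mathbf y$, the vectors $\mathbf z_p=W_p^\top\mathbf y$ are bounded and satisfy $\epsilon\mathbf z_p=H_p\mathbf z_{p+1}$. Suppose that $\mathbf z_p$ lies in the cone $\|\mathbf z\|\le2\|\Pi\mathbf z\|$. Since $\Pi H_p\to0$, we get

$$
\|\mathbf z_p\|\le o(1)\|\mathbf z_{p+1}\|,\qquad\text{and hence}\qquad \|H_*\mathbf z_{p+1}\|\le o(1)\|\mathbf z_{p+1}\|,
$$

where the factors $o(1)$ do not depend on $\mathbf y$. For large $p$, the vector $\mathbf z_{p+1}$ is therefore in the cone and at least twice as long as $\mathbf z_p$. Since $W_p^\top$ is onto, we can choose $\mathbf y$ so that $\mathbf z_p$ is a nonzero vector of the cone at such a time. This contradicts boundedness. ∎

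**Theorem 5.2.** *Let Assumption O hold. Suppose either that $I_\ell>n+R$ for all $\ell\in\mathcal C$ and $\epsilon>0$ is arbitrary, or that $\epsilon$ is sufficiently large. Then, from almost every starting point, Algorithm 1 converges linearly to a complete truncation. For $R\ge n$ the limit is a global maximizer. For $R\le n$ the differential of the sweep at the limit has spectral radius at most*

$$
\frac{\epsilon}{\epsilon+\min_i\sigma_i^2}. \tag{5.2}
$$

*Proof.* For large $\epsilon$, the block updates are analytic on $\mathcal M$ and $C^1$-close to the identity. The conclusions of Lemma 5.1 then hold with $\mathcal M_0=\mathcal M$, so we may use them in both cases.

Let $x_*$ be the limit of a run started in $\mathcal M_0$. We show that, unless $x_*$ is a complete truncation, it has a neighborhood $\mathcal O$ such that the points whose orbits stay in $\mathcal O$ form a null set. Countably many such neighborhoods cover all these limits. By Lemma 5.1(i), the starting points that lead to them then form a null set.

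Let $J$ be the differential of $\Phi$ at $x_*$. Expanding (3.1) gives

$$
q(Jh)-q(h)\ge\epsilon\|Jh-h\|^2,\qquad \|\nabla q(h)\|\le C\|Jh-h\| .
$$

Every quadratic form satisfies $|q(h)|\le C\|\nabla q(h)\|^2$. Consequently

$$
q(Jh)\ge q(h)+c|q(h)|. \tag{5.3}
$$

*Case 1: $q(h)>0$ for some $h$.* By (5.3), $q(J^ph)$ grows exponentially. So $J$ has spectral radius greater than one, and Lemma 2.3 applies.

*Case 2: $q\le0$.* By Theorem 4.3(a), $x_*$ is a truncation. On its manifold $\mathcal N$, relation (4.3) shows that the active columns of $M$ are $(\lambda_r^2+\epsilon)\mathbf u_r^{(\ell)}$. In constrained modes they are orthogonal to all other columns. Hence $\Phi$ maps $\mathcal N$ into itself.

By Lemma 4.2(iii), $-q$ is positive definite transversally to $\mathcal N$. For $h$ tangent to $\mathcal N$ we have $\epsilon\|Jh-h\|^2\le q(Jh)\le0$, so $Jh=h$. On the quotient by this tangent space, (5.3) shows that $J$ is a contraction. We can therefore choose coordinates $(\xi,\eta)$ centered at $x_*$, a norm, and a number $\theta$ with

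$$
\mathcal N=\{\eta=0\},\qquad J=\operatorname{diag}(I,B),\qquad \|B\|<\theta^2<\theta<1 .
$$

Let $\mathcal O$ be a small ball in these coordinates. Invariance of $\mathcal N$ gives $\|\eta_{p+1}\|\le\theta^2\|\eta_p\|$ for an orbit that stays in $\mathcal O$. Its limit $z$ is thus a stationary fixed point in $\mathcal N$. By Lemma 2.1, $F(z)=F(x_*)$ if $\mathcal O$ is small. Since $F\ge F(x_*)$ on $\mathcal N$,

$$
\epsilon\|x_{p+1}-x_p\|^2\le F(x_*)-F(x_p)\le C\|\eta_p\| .
$$

It follows that, uniformly over these orbits,

$$
\|x_p-z\|\le C\theta^p. \tag{5.4}
$$

For a complete truncation this proves linear convergence.

Now let $x_*$ be incomplete. We use the Lyapunov–Perron method. Take two such orbits $x_p\to z$ and $x_p'\to z'$, and put $d_p=(x_p-z)-(x_p'-z')$. Apply the integral mean value formula to $\Phi-J$ on the segments $[z,x_p]$ and $[z',x_p']$. With (5.4), this gives

$$
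d_{p+1}=Jd_p+\zeta_p,\qquad \|\zeta_p\|\le\delta\|d_p\|+C\theta^p\|z-z'\|,
$$

where $\delta\to0$ as $\mathcal O$ shrinks. Since $d_p\to0$, the two components of $d_p$ are

$$
d_p^\xi=-\sum_{j\ge p}\zeta_j^\xi,\qquad d_p^\eta=B^p(\eta_0-\eta_0')+\sum_{j<p}B^{p-1-j}\zeta_j^\eta .
$$

The number $D=\sup_p\theta^{-p}\|d_p\|$ is finite by (5.4), and these formulas give

$$
D\le C\big(\|\eta_0-\eta_0'\|+\delta D+\|z-z'\|\big).
$$

For small $\delta$ the middle term can be absorbed. Thus $x_0$ is a Lipschitz function of $(z,\eta_0)\in\mathcal Z\times\mathbb R^{\operatorname{codim}\mathcal N}$. By Lemma 4.2(i), this parameter set is null in a space of dimension $\dim\mathcal M$. Hence the set of such $x_0$ is null.

It remains to prove (5.2). At a complete truncation with $R\le n$, the expansion leading to (4.4) shows that all $\mathbf v_r^{(\ell)}$ and $\lambda_r$ have zero first variation. So $J$ acts on each mode separately, through the change $\epsilon\Delta$ of $M=U(\Lambda^2+\epsilon I)$. A rotation of columns $r,s$ in a constrained mode is multiplied by $2\epsilon/(\lambda_r^2+\lambda_s^2+2\epsilon)$. The remaining directions of column $r$ are multiplied by $\epsilon/(\lambda_r^2+\epsilon)$. ∎

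The condition $I_\ell>n+R$ can always be met by appending zero slices to $T$ and drawing the starting point in the enlarged space.

### 5.2. Nonorthogonal free factors and noise.

**Theorem 5.3.** *Let $2\le\mu\le k-1$, $R=n$, and $\epsilon>0$. Let $T$ be as in (1.2), with $A^{(1)}$ of full column rank, and with $A^{(\ell)}$ orthonormal and $I_\ell>2n$ for $\ell\in\mathcal C$. For almost every $x_0$ there is a $\delta>0$ such that, whenever $\|S-T\|_F<\delta$, Algorithm 2 converges to a global maximizer of (1.1) for $S$. In particular, for a uniformly random start the probability of success is one at $S=T$ and tends to one as $S\to T$.*

*Proof.* Write $F_S$ for the objective belonging to $S$. The global maximizers of $F_T$ are exact $n$-term decompositions. A decomposition of a three-way array whose three factor matrices have full column rank is unique up to order and scaling [12]. Grouping the modes as $\{1\},\{2,\dots,k-1\},\{k\}$, we see that the maximizers form a single finite orbit under permutations and sign changes.

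These maximizers are nondegenerate. To see this, put $Y(x)=\sum_r\lambda_r\bigotimes_\ell\mathbf u_r^{(\ell)}$. Then $F_T=\|T\|_F^2-\|T-Y\|_F^2$, so $q(h)=-\|dY(h)\|_F^2$. Take $\mathbf u_r^{(\ell)}=\mathbf a_r^{(\ell)}$, put $X_r=\lambda_r\bigotimes_{\ell\notin\mathcal C}\mathbf u_r^{(\ell)}$, and suppose $dY(h)=0$.

- Contracting with $\mathbf e_r$ in all constrained modes gives $dX_r(h)=0$. So the free components of $h$ vanish.
- Replacing $\mathbf e_r$ by $\mathbf e_j$, $j\ne r$, in one constrained mode $\ell$ gives $(\mathbf h_r^{(\ell)})_jX_r$, plus a multiple of $X_j$ if $\mu=2$ and $j\le n$. The $X_r$ are linearly independent, so $(\mathbf h_r^{(\ell)})_j=0$.

Hence $h=0$.

By compactness and the implicit function theorem, there is a $\kappa>0$ with the following property. For $S$ near $T$, the set $\{F_S>\|T\|_F^2-\kappa\}$ contains exactly one stationary point near each maximizer of $F_T$, and no others. These points depend continuously on $S$. They form one orbit under the symmetries, so all are global maximizers. By Lemma 3.1, any run that enters this set converges to one of them. The same statements hold for $\widetilde T$.

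By Lemma 3.2 and Theorem 5.2, the run on $\widetilde T$ from almost every $x_0$ enters the corresponding set after finitely many sweeps. All matrices $M$ in its polar steps have full rank, so these sweeps depend continuously on the tensor. Thus the run on $\widetilde S$ also enters that set when $S$ is close to $T$.

As $S\to T$, the output of step 1 therefore approaches the set of exact decompositions of $\widetilde T$, and the output of step 2 approaches that of $T$. So step 3 starts in $\{F_S>\|T\|_F^2-\kappa\}$ and converges to a global maximizer. The statement about probabilities follows from Fatou's lemma. ∎

The planted tensors tested in [8] have $n=5$, $\mu=2$, and size $20\times16\times10\times32$. For generic free factors, their noiseless parts satisfy these hypotheses once one zero slice is appended in the third mode.

### 5.3. The SVD-based algorithm.

The algorithm of [8] takes $\epsilon=0$ and updates the free modes in pairs. It replaces two vectors of column $r$ by the dominant singular vectors of the contraction of $T$ with the other $k-2$ vectors. The objective is nondecreasing [8, section 4.1].

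We treat the case $k=4$, $\mu=2$ of the experiments in [8]. If both free factors have full column rank, applying Lemma 3.2 in modes 1 and 2 produces a tensor of the following kind without changing $A^{(3)}$ or $A^{(4)}$.

**Theorem 5.4.** *Let $k=4$, $\mu=2$, and $R=n$. Suppose all $A^{(\ell)}$ are orthonormal and all $\sigma_i=1$. Start the algorithm of [8] from independent uniformly distributed $U^{(3)},U^{(4)}$. Whenever a polar factor is not unique, choose it uniformly and independently among all polar factors. Then, almost surely, the exact decomposition is reached after finitely many sweeps.*

*Proof.* Write $P=U^{(3)}$ and $Q=U^{(4)}$. The SVD step for column $r$ acts on $\operatorname{diag}(P_{ir}Q_{ir})_{i\le n}$. Barring ties, it selects the row $i$ with the largest $|P_{ir}Q_{ir}|$. Call the columns that select $i$ the *group* of $i$, and call row $i$ *occupied* if its group is nonempty.

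*Step 1: the polar steps.* For $r$ in the group of $i$, column $r$ of $V^{(3)}\Lambda$ is $P_{ir}Q_{ir}^2\mathbf e_i$. The nonzero rows of this matrix have disjoint supports, so the occupied rows of the new $P$ are their normalizations. The other rows form a uniformly random isometry on the orthogonal complement $K\subset\mathbb R^n$ of the occupied rows. The update of $Q$ is analogous and uses the new $P$.

For $r,s$ in the group of $i$, put $\alpha=\log|P_{ir}/P_{is}|$ and $\beta=\log|Q_{ir}/Q_{is}|$. The two polar steps act by

$$
(\alpha,\beta)\mapsto(\alpha+2\beta,\ 2\alpha+5\beta). \tag{5.5}
$$

This symmetric map has eigenvalues $3\pm2\sqrt2$ and dominant eigenvector $(1,1+\sqrt2)$.

*Step 2: exceptional events.* We claim that almost surely no tie occurs, and that no two columns in a common group ever have $\alpha+\beta=0$ or $\alpha+(1+\sqrt2)\beta=0$. We argue by induction on the sweeps.

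A column cannot enter an occupied row from outside, because its entry there is zero. In a group $\{r,s\}$ of size two we have $|P_{jr}Q_{jr}|\le|P_{is}Q_{is}|$ for $j\ne i$, so the member with the larger product stays. A column that is alone in its group also stays.

Two columns $r,s$ can thus arrive together only in a previously unoccupied row, and only if the projections of $\mathbf e_r,\mathbf e_s$ onto $K$ are linearly independent. (At the start, $K=\mathbb R^n$.) An unoccupied row of $P$ is rotation invariant in $K$. So, given the occupied rows, $\alpha$ has no atoms and is independent of $Q$. By (5.5), each of the countably many forbidden events is a linear equation in the initial $(\alpha,\beta)$ with positive coefficients. Each therefore has probability zero.

A tie involves the product of entries in an unoccupied row. It has probability zero unless both $P$ and $Q$ have exactly one unoccupied row. In that case it means $\alpha+\beta=0$. This proves the claim.

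*Step 3: termination.* After a sweep, call a column $r$ in the group of $i$ *weak* if $P_{ir}^2+Q_{ir}^2\le2/3$. Its group then has another member, so some row $j\le n$ is unoccupied. With conditional probability bounded below in terms of the dimensions alone,

$$
P_{jr}^2Q_{jr}^2\ge(1-P_{ir}^2)(1-Q_{ir}^2)-\tfrac1{12}\ge\lambda_r^2+\tfrac14 .
$$

The next sweep then raises $F$ by at least $1/4$. Since $F\le n$, the conditional Borel–Cantelli lemma shows that, almost surely, weak columns occur in only finitely many sweeps.

Every group of size at least three contains a weak column. A group of size two that never splits has one in all late sweeps, because $\alpha$ and $\beta$ diverge with the same sign. Hence eventually all groups have size at most two, and each group of size two splits in finite time, leaving a singleton. A singleton carries an exact term and remains a singleton. So the number of singletons reaches $n$. ∎

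## 6. Examples.

The tensors in this section are all orthogonally decomposable.

**Example 6.1** (one constraint is too few). Let $\mu=1$, $R=2$, all $I_\ell=2$, and $T=2\mathbf e_1^{\otimes k}+\mathbf e_2^{\otimes k}$. Take every free vector equal to $\mathbf e_1$, and let $U=U^{(k)}$ be the rotation by $\pi/4$. Then $F=4$, while the optimum is $5$.

At a nearby point, let $s_r^2$ be the sum of the squared second coordinates of the free vectors of column $r$. Then

$$
|\lambda_r|\le2|U_{1r}|\big(1-\tfrac12s_r^2+O(s_r^4)\big)+\tfrac12|U_{2r}|s_r^2\le2|U_{1r}| .
$$

So $F\le4$ nearby, and the point is a spurious local maximizer.

**Example 6.2** (Theorem 4.3(a) fails for $\mu=k=3$). Index the coordinates by the field $\mathbb F_4=\{0,1,\omega,\omega^2\}$. Let $T_{abc}=1/2$ if $a+\omega b+\omega^2c=0$, and $T_{abc}=0$ otherwise. The vectors $\mathbf h_y=\frac12\big((-1)^{\operatorname{Tr}(ya)}\big)_a$ are orthonormal, and

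$$
T=\sum_{y\in\mathbb F_4}\mathbf h_y\otimes\mathbf h_{\omega y}\otimes\mathbf h_{\omega^2y}.
$$

Take $R=4$ and all $U^{(\ell)}=I$. Then $\lambda_r=1/2$, so this point is not a truncation. It has $F=1$, while the optimum is $4$.

Perturb it to $U^{(j+1)}=\exp(\Omega^j)$, $j=0,1,2$, with $\Omega^j$ skew. For $z\ne0$, define a skew $4\times4$ matrix $D_z$ by $(D_z)_{rs}=\Omega^j_{sr}$ when $s=r+\omega^{-j}z$. Expanding each $\lambda_r$ gives

$$
F=1+\frac12\sum_{z\ne0}\Big(\frac12\|D_z\mathbf 1\|^2-\|D_z\|_F^2\Big)+O(\|\Omega\|^3).
$$

Singular values of a skew matrix occur in pairs, so $\|D_z\mathbf 1\|^2\le4\|D_z\|_2^2\le2\|D_z\|_F^2$. The point is therefore second-order stationary. We do not claim that it is a local maximizer.

Together with Example 6.1, this shows that for $k=3$ the conclusion of Theorem 4.3(a) holds for all orthogonally decomposable tensors exactly when $\mu=2$.

**Example 6.3** (unshifted SVD steps can fail). Let $\mu\ge2$, $k-\mu\ge3$, $R=2$, all $I_\ell=2$, and $T=\mathbf e_1^{\otimes k}+\mathbf e_2^{\otimes k}$. Start the algorithm of [8] with both $\mathbf u_r^{(3)}$ near $\mathbf e_1$, and with all entries in the modes $\ell\ge4$ near $\pm1/\sqrt2$.

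The first SVD step returns $\pm\mathbf e_1$ in modes 1 and 2 for both columns. In every later SVD step, some free vector outside the updated pair equals $\pm\mathbf e_1$, so the contracted matrix is a multiple of $\mathbf e_1\mathbf e_1^\top$. This multiple is nonzero, because every polar step normalizes a first row with two nonzero entries. All free vectors thus equal $\pm\mathbf e_1$ from the first sweep on. Hence $F\le1<2$ after every sweep, for an open set of starts and any choice of polar factors.

## 7. Conclusion.

For a decomposable tensor with at least three orthonormal factors, we have determined all local maximizers of (1.1) when orthogonality is imposed on at least two of these factors but not on all of them, and on no other mode. None is spurious for $R\ge n$. After zero padding, the shifted alternating polar iteration finds one from almost every start. Whitening extends the recovery result, for $R=n$, to any tensor with two or more constrained orthonormal factors and a free factor of full column rank.

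The following issues are not settled here.

- We do not know whether (1.1) with $\mu=k$ has local maximizers other than truncations for orthogonally decomposable tensors. By Example 6.2, second-order conditions alone cannot exclude them for $k=3$.
- The rate (5.2) does not depend on the rank or the dimensions, but it is asymptotic. We give no bound on the number of sweeps needed from a random start.
- The noise threshold in Theorem 5.3 is not explicit, so it does not certify the particular noise levels used in [8].
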